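# THE HYBRID INEXACT PROXIMAL POINT FRAMEWORK IS COMPLETE FOR ERROR-TOLERANT STATIONARY RESOLVENT METHODS

Claude

*Autonomous unpublished manuscript*

We consider decomposition methods for linearly coupled monotone inclusions that are built from resolvent evaluations and linear operations with fixed coefficients. The numbers of blocks, stored vectors and evaluations per iteration are arbitrary. Call such a method error-tolerant if, under some positive level of relative error, it converges on all solvable problems in all dimensions. Under a consistency assumption, we prove that a method is error-tolerant if and only if it is an instance of the hybrid inexact proximal point method, applied in a suitable metric to a partial inverse with one auxiliary scalar variable. In that case a finite semidefinite program certifies convergence. Otherwise the method can cycle under arbitrarily small relative errors. For methods with one evaluation per block, we further show that convergence with exact computations suffices for every damped version, however slight the damping, to belong to the framework.

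*Keywords:* Maximal monotone operator; Decomposition; Enlargement of operator; Hybrid inexact proximal point method; Converse Lyapunov theorem

## 1 INTRODUCTION

Let $T$ be a maximal monotone operator on a Euclidean space, and consider the inclusion $0\in T(z)$. For $\varepsilon\ge0$, let $T^\varepsilon(z)$ be the set of $v$ such that $\langle v-v',z-z'\rangle\ge-\varepsilon$ whenever $v'\in T(z')$. In its extragradient form with unit stepsize, the hybrid inexact proximal point method (HIPPM) of Solodov and Svaiter [20,21] comprises all sequences satisfying

$$\hat v^k\in T^{\varepsilon_k}(\hat z^k),\qquad z^{k+1}=z^k-\hat v^k,\qquad \|\hat z^k-z^{k+1}\|^2+2\varepsilon_k\le\bar\sigma\|\hat z^k-z^k\|^2 \tag{1}$$

for a fixed $\bar\sigma<1$. If $T$ has a zero, every such sequence converges to one [20].

Solodov [19] found that the method of Chen and Teboulle [7] for

$$\text{minimize } f_1(x_1)+f_2(x_2)\quad\text{subject to } Ax_1=x_2 \tag{2}$$

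is an instance of HIPPM, although it was not designed as one. This gave him a practical rule for truncating the subproblems and a linear rate under an error bound. Many other splitting methods have been identified with exact or hybrid proximal iterations, e.g. Refs. [4,8,16]. Each identification was made by inspecting a particular family. We ask the converse question: must a convergent decomposition method be a hybrid proximal method?

We answer it for stationary methods that access the nonlinear operators through resolvents. This class contains the Chen–Teboulle, Douglas–Rachford, partial inverse and primal–dual hybrid gradient methods, and their variants with many blocks, inertia, fixed delays, repeated sweeps or periodic stepsizes. It excludes linesearches and forward evaluations of nonlinear operators. Convergence is required in all dimensions, in the sense specified in Section 2.

Under assumptions (A1)–(A3) below, Theorem 2.1 shows that four properties are equivalent:

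- convergence under small relative errors;
- absence of cycles under small relative errors;
- existence of a quadratic certificate with finite memory;
- representability in the form (1).

Theorem 3.1 treats exact computations, for methods with one resolvent evaluation per block. If such a method always converges, then all its damped versions have the four properties. Examples show that neither the memory nor the damping can be omitted.

The closest converse result known to us is due to Ryu [17]. He proved that Douglas–Rachford splitting is the only unconditionally convergent resolvent method with two operators, one evaluation of each and one stored vector. For more operators, Malitsky and Tam [14] found the least possible storage. Åkerman et al. [1] characterized the methods of least storage, also allowing forward steps, under the assumption that the iteration map is averaged. Computer-aided techniques [13,18,23,24] search for quadratic convergence proofs, and Ref. [10] searches for cycles. These works do not show that one of the two searches must succeed.

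The first part of our proof uses known ideas: operator interpolation [18], multipliers of Zames–Falb type [25], and the lossless S-procedure for shift-invariant forms [15]. Kharitenko and Scherer [12] proved that such multipliers give an exact dimension-free stability test for slope-restricted feedback systems. That theory concerns uniformly stable systems. Our problems have nonunique solutions and no uniform linear rate, so the frequency-domain inequality degenerates at zero, and multipliers cannot be truncated by uniform approximation. The main work is to obtain finite memory nevertheless, and then to extract a positive definite metric. We also use Spingarn's partial inverse [22], which was combined with HIPPM in Ref. [5], and an auxiliary sequence in the error criterion, as in Ref. [9].

Our notation is as follows. Operators are identified with their graphs. For $y=(x,a)$, put

$$Q(y)=\langle x,a\rangle,\qquad u(y)=x+a,\qquad w(y)=x-a,$$

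so that $4Q=\|u\|^2-\|w\|^2$. Let $B$ be the symmetric bilinear form of $Q$, and write $\|z\|_M^2=\langle z,Mz\rangle$. By Minty's theorem [3], the maximal monotone operators are the sets $\{y\mid w(y)=R(u(y))\}$ with $R$ nonexpansive and everywhere defined. By Kirszbraun's theorem, a nonexpansive map from a subset of a Hilbert space into a Hilbert space extends nonexpansively to the whole space. The transportation formula [6] states that if $y_j\in T^{\varepsilon_j}$ and $\bar y=\sum_j\kappa_jy_j$ is a convex combination, then

$$\bar y\in T^{\bar\varepsilon},\qquad \bar\varepsilon=\sum_j\kappa_j\big(\varepsilon_j+Q(y_j-\bar y)\big)\ge0. \tag{3}$$

In particular, $Q(y_1-y_2)\ge-2(\varepsilon_1+\varepsilon_2)$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they do not depend on the operators or the dimension.

## 2 THE GENERAL SCHEME AND THE COMPLETENESS THEOREM

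Let $X_1,\dots,X_m$ be nonzero Euclidean spaces, $Y_i=X_i\times X_i$, and let $Z$ be a subspace of $Y=Y_1\times\dots\times Y_m$. Given maximal monotone $T_i\subset Y_i$, consider the problem

$$\text{Find } z\in Z\text{ such that } z_i\in T_i,\quad i=1,\dots,m. \tag{4}$$

We assume the following.

**(A1)** $\dim Z=\sum_i\dim X_i$, and $\sum_iQ(z_i)=0$ for all $z\in Z$.

**(A2)** $Z$ is not the product of two subspaces corresponding to a partition of the blocks.

Assumption (A2) says that (4) is not a pair of unrelated problems. The inclusion $0\in\sum_iT_i(x)$ corresponds to $Z=\{((x,a_i))_i\mid\sum_ia_i=0\}$. The optimality system of (2), with $A\ne0$, corresponds to $T_i=\partial f_i$ and $Z=\{((x,-A^\top a),(Ax,a))\}$.

Let $J$ interchange $x$ and $a$ in every block. By (A1), $Z^\perp=JZ$. Hence each $y\in Y$ is uniquely $z+Jv$ with $z,v\in Z$, and $\sum_iQ(y_i)=\langle z,v\rangle$. It follows that the partial inverse

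$$T_Z=\{(z,v)\in Z\times Z\mid z+Jv\in T_1\times\dots\times T_m\}$$

is maximal monotone on $Z$. Its zeros are the solutions of (4), and $y_i\in T_i^{\varepsilon_i}$ for all $i$ implies $v\in T_Z^{\sum_i\varepsilon_i}(z)$.

A method makes $n$ *calls* per iteration. Call $e$ concerns block $i(e)$, and every block is called. The method is specified by a Euclidean state space $S$, symmetric positive definite maps $\Gamma_e$, and linear maps $K_0,\dots,K_n$. For $z\in Z$, put $Ez=(z_{i(e)})_{e=1}^n$.

**ALGORITHM 2.1** (Stationary resolvent method) *Choose $s^0\in S$ and $\sigma\ge0$. At iteration $k$, compute $y^k=(y_1^k,\dots,y_n^k)$, $y_e^k=(x_e^k,a_e^k)$, and $s^{k+1}$ such that*

$$x_e^k+\Gamma_ea_e^k=K_e(s^k,y_1^k,\dots,y_{e-1}^k),\quad e=1,\dots,n, \tag{5}$$

$$s^{k+1}=K_0(s^k,y^k), \tag{6}$$

$$y_e^k\in T_{i(e)}^{\sigma\rho_k^2},\quad\text{where}\quad \rho_k^2=\|s^{k+1}-s^k\|^2+\operatorname{dist}(y^k,EZ)^2. \tag{7}$$

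We call the resulting sequence a *$\sigma$-run*, and $\rho_k$ its *residual*. When $\sigma=0$, each call is an exact resolvent evaluation. For example, the Chen–Teboulle method with stepsize $\alpha$ has two calls, $\Gamma_e=\alpha I$, and a state consisting of $x_1$, $x_2$ and the multiplier. Our last assumption is that the method solves the simplest problems.

**(A3)** Whenever $T_i(x)=x+b_i$ for all $i$, the exact runs converge to a limit $(s,Ez)$, $z\in Z$, that does not depend on $s^0$.

A solution of the linear equations (5), (6) alone is called a *path*. Since $I+\Gamma_e$ is invertible, the vectors $w^k=(w(y_e^k))_e$ of a path can be prescribed freely, and

$$s^{k+1}=A_0s^k+B_0w^k,\qquad y^k=C_0s^k+D_0w^k \tag{8}$$

for certain linear maps. The runs in (A3) are the paths with constant $w^k$. Thus $A_0$ has spectral radius less than one. Moreover, $z\mapsto w(z)$ is an isometry on $Z$, so each $z\in Z$ gives a unique constant path $(s_z,Ez)$. We call it an *equilibrium*.

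A method acts in every dimension $d\ge1$ as follows. Replace $X_i$, $Z$ and $S$ by their $d$th powers, apply the linear maps componentwise, and let $T_i$ be any maximal monotone operator on $X_i^d$. For methods with scalar coefficients, $X_i=\mathbb R$ and this is the usual convention. For (2), it means replacing $A$ by $A\otimes I_d$. **All statements about runs refer to all $d$.** An inequality between quadratic forms on paths that holds for $d=1$ holds for all $d$, and also with $\ell^2$ in place of $\mathbb R^d$. Quadratic quantities add under direct sums of paths.

A *test path* is a path indexed by $k\in\mathbb Z$ with finitely many nonzero $w^k$, and with $s^k=0$ for all sufficiently negative $k$. It decays exponentially. Define

$$N_e=\sum_kQ(y_e^k),\qquad N_{efl}=\sum_kQ(y_e^k-y_f^{k-l}). \tag{9}$$

Here and below $i(e)=i(f)$ and $l\in\mathbb Z$, and the trivial indices $(e,e,0)$ are omitted.

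**THEOREM 2.1** *Under* (A1)–(A3), *the following statements are equivalent.*

(a) *For some $\sigma>0$, every $\sigma$-run for a solvable problem converges to an equilibrium $(s_z,Ez)$ with $z$ a solution.*

(b) *For some $\sigma>0$, no solvable problem has a periodic $\sigma$-run with a nonzero residual.*

(c) *There are weights $\lambda_e,\mu_{efl}\ge0$, only finitely many of them nonzero, such that every test path satisfies*

$$\sum_e\lambda_eN_e+\sum_{e,f,l}\mu_{efl}N_{efl}\le-\sum_k\big(\rho_k^2+\|y^k-y^{k-1}\|^2\big). \tag{10}$$

(d) *There are $\sigma>0$, $\bar\sigma\in(0,1)$, $C>0$, an integer $\ell\ge1$ and a symmetric positive definite $M$ on $Z$ such that every $\sigma$-run satisfies, for $k\ge\ell$,*

$$\hat v^k\in T_Z^{\varepsilon_k}(\hat z^k),\qquad z^{k+1}=z^k-M^{-1}\hat v^k, \tag{11}$$

$$\|\hat z^k-z^{k+1}\|_M^2+\eta_{k+1}+2\varepsilon_k\le\bar\sigma\big(\|\hat z^k-z^k\|_M^2+\eta_k\big). \tag{12}$$

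*Here $z^k$ is a fixed linear function of the preceding $\ell$ iterations. Block $i$ of $\hat z^k+J\hat v^k$ is a fixed convex combination of the $y_e^j$ with $i(e)=i$ and $k-\ell\le j\le k$. The numbers $\eta_k$ satisfy*

$$C^{-1}\rho_{k-\ell}^2\le\eta_k\le C\rho_{k-\ell}^2,\qquad \|(s^k,y^k)-(s_{z^k},Ez^k)\|^2\le C\eta_k. \tag{13}$$

Relations (11), (12) are exactly (1) for the operator $M^{-1}T_Z\times\mathcal N$, where $\mathcal N$ is the normal cone to $\{0\}\subset\mathbb R$ and the first factor carries the metric $M$. The iterates are $(z^k,\sqrt{\eta_k})$, and the approximate proximal points are $(\hat z^k,0)$. The numbers $\eta_k$ serve only in the analysis.

We prepare the proof with some coordinates and four lemmas.

**LEMMA 2.1** *For $t\in\mathbb R^m$, the form $Q_t(z)=\sum_it_iQ(z_i)$ on $Z$ has trace zero. It is semidefinite only if all $t_i$ are equal, and then it vanishes.*

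*Proof* By (A1), $u$ and $w$ map $Z$ isometrically onto $\prod_iX_i$. Hence $Z=\{y\mid u(y)=Uw(y)\}$ with $U$ orthogonal. Regarding $t$ as a block diagonal operator, the matrix of $4Q_t$ is $U^\top tU-t$, which has trace zero. If it is semidefinite, it is zero. Then $U$ preserves the eigenspaces of $t$, and by (A2) there is only one. ■

For a path, let $p^k\in Z$ be the point whose $w$-coordinates equal those of the first call of each block. Put

$$\pi^k=p^k-p^{k-1},\quad h^k=w^k-w(Ep^k),\quad r^k=(\pi^k,h^k),\quad \xi^k=s^k-s_{p^{k-1}}.$$

The components of $h^k$ belonging to first calls vanish, and $r^k$ is otherwise free. Subtracting an equilibrium in (8) gives

$$\xi^{k+1}=A_0(\xi^k-s_{\pi^k})+B_0h^k,\qquad y^k-Ep^k=C_0(\xi^k-s_{\pi^k})+D_0h^k. \tag{14}$$

A *local quantity* is a fixed linear function of $(\xi^j,r^j)$, $k-\ell<j\le k$, for some memory $\ell$. A *local form* is a quadratic form in local quantities. Examples are $\rho_k^2$ and $Q(y_e^k-y_f^{k-l})$ for $l\ge0$.

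Every square-summable sequence $r$ generates a path with square-summable $\xi$, unique up to adding an equilibrium. Its local quantities are convolutions of $r$ with exponentially decaying kernels. Test paths correspond to finitely supported $r$ with $\bar\pi:=\sum_k\pi^k=0$. The sum on the right of (10) lies between $c\|r\|^2$ and $C\|r\|^2$, where $\|r\|^2=\sum_k\|r^k\|^2$.

Expanding $\|x_e+\Gamma_ea_e\|^2_{\Gamma_e^{-1}}$ shows that every solution of (5) satisfies

$$c\|y_e\|^2\le C\Big(\|s\|^2+\sum_{e'<e}\|y_{e'}\|^2\Big)-Q(y_e). \tag{15}$$

Apply this to the difference of two iterations $(s,y)$, $(s',y')$ of $\sigma$-runs for the same problem. By (3),

$$\|y-y'\|^2\le C(\|s-s'\|^2+\sigma\rho^2+\sigma\rho'^2).$$

Also $\rho'\le\rho+C(\|s-s'\|+\|y-y'\|)$. For small $\sigma$, therefore, $\|y-y'\|+\rho'\le C(\|s-s'\|+\rho)$. The residual is a seminorm on the solutions of (5) that vanishes exactly on equilibria, so it bounds every linear function vanishing on them. We conclude that, for small $\sigma$, all $\sigma$-runs satisfy

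$$\rho_{k+1}+\|\xi^{k+1}\|+\|r^{k+1}\|\le C\rho_k. \tag{16}$$

In particular, their local quantities of memory $\ell$ are $O(\rho_{k-\ell})$.

**LEMMA 2.2** *Let $\sigma\ge0$, and suppose that no solvable problem has a periodic $\sigma$-run with a nonzero residual. Then there are summable weights $\lambda_e,\mu_{efl}\ge0$, not all zero, such that all test paths satisfy*

$$\sum\lambda_eN_e+\sum\mu_{efl}N_{efl}\le-c_0\|r\|^2, \tag{17}$$

*where $c_0>0$ if $\sigma>0$, and $c_0=0$ if $\sigma=0$.*

*Proof* For a test path, let $\mathcal V$ be the supremum of the negatives of all numbers (9). We first show that $\mathcal V\ge\sigma\sum_k\rho_k^2$. If all residuals vanish, then $y^k\in EZ$. The $N_e$, taken over one call of each block, then sum to zero, and $\mathcal V\ge0$.

Suppose now that $\sum_k\rho_k^2>0$ and $\mathcal V<\sigma\sum_k\rho_k^2$. Sum the translates of the path by all multiples of $L$, and take the direct sum of the $L$ cyclic shifts of the result. This gives an $L$-periodic path $\tilde y$ with constant residual $\tilde\rho$. By exponential decay, as $L\to\infty$,

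$$Q(\tilde y_e^k)=N_e+o(1),\qquad Q(\tilde y_e^k-\tilde y_f^{k-l})=N_{efl}+o(1),\qquad \tilde\rho^2=\sum_k\rho_k^2+o(1),$$

uniformly for $|l|\le L/2$. For large $L$, all these values of $Q$ are at least $-\varepsilon$, where $\varepsilon=\sigma\tilde\rho^2$.

Enumerate the finitely many points of $\tilde y$ in one block as $y_j$, and let $o_j$ be orthonormal vectors in an auxiliary space. The assignment

$$0\mapsto0,\qquad (u(y_j),2\sqrt\varepsilon\,o_j)\mapsto w(y_j)$$

is nonexpansive. Extend it by Kirszbraun's theorem, and let $R$ be its restriction to the points $(u,0)$. Then $R(0)=0$ and

$$\|w(y_j)-R(u)\|^2\le\|u(y_j)-u\|^2+4\varepsilon\quad\text{for all }u.$$

The corresponding operator $T_i$ contains $0$, and $T_i^\varepsilon$ contains every $y_j$. Thus $\tilde y$ is a periodic $\sigma$-run for a solvable problem, a contradiction.

Apply (15) to $y^k-y^{k-1}$ and sum over $k$. This gives $\|r\|^2\le C(\sum_k\rho_k^2+\mathcal V)$. Hence $\mathcal V\ge c_0\|r\|^2$, with $c_0$ as stated.

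Compactify the index set of (9) by adding points $(e,f,\infty)$, with the limiting values $N_{ef\infty}=N_e+N_f$. The continuous functions $-N-c_0\|r\|^2$ arising from test paths form a convex cone, by direct sums and scaling. This cone misses the open cone of strictly negative functions. The Hahn–Banach and Riesz theorems give a probability measure whose integral is nonnegative on it. Transferring the masses at infinity to the weights $\lambda_e$ yields (17). ■

The next lemma is the central step.

**LEMMA 2.3** *Suppose that* (17) *holds with summable nonnegative weights and $c_0>0$. After a positive rescaling, $\sum_{i(e)=i}\lambda_e=1$ for every $i$. Define $v^k\in Z$ by $\langle z,v^k\rangle=2\sum_e\lambda_eB(z_{i(e)},y_e^k)$ for $z\in Z$. There are a symmetric $M_0$ on $Z$, a local quantity $\psi^k$ and a local form $q_k$ such that all paths satisfy*

$$v^k=-M_0\pi^k+\psi^{k-1}-\psi^k, \tag{18}$$

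$$\sum_e\lambda_eQ(y_e^k)=W_{k-1}-W_k+q_k,\qquad W_k=\tfrac12\langle p^k,M_0p^k\rangle+\langle p^k,\psi^k\rangle. \tag{19}$$

*Furthermore, there are finitely supported weights $\tilde\mu\ge0$ such that, for every square-summable $r$,*

$$\sum_kq_k+\sum\tilde\mu_{efl}N_{efl}\le-c\|r\|^2. \tag{20}$$

*Proof* *Step 1: the identities.* Let $\zeta=\exp(\mathrm i\omega)$, and extend quadratic forms to Hermitian forms. By Parseval's identity and the density of trigonometric polynomials, (17) implies

$$\sum\lambda_eQ(y_e)+\sum\mu_{efl}Q(y_e-\zeta^{-l}y_f)\le0$$

for every complex path $y^k=\zeta^ky$. Take $p^k=\zeta^kp$ and $r^k=\zeta^k(1-\zeta^{-1})(p,h)$. Then

$$y=Ep+\mathrm i\omega\Lambda(p,h)+O(\omega^2),$$

where $\Lambda r$ is the value of $y^k-Ep^k$ in (14) when $r^k=r$ and $\xi^{k+1}=\xi^k$. Define the real bilinear form

$$\Omega(r,r')=2\sum_e\lambda_eB(\pi_{i(e)},(\Lambda r')_e).$$

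Since $\sum\mu_{efl}|1-\zeta^l|\to0$ as $\omega\to0$, we obtain an inequality between forms in $(p,h)$:

$$Q_{t(\omega)}+\tfrac{\mathrm i\omega}{2}(\Omega-\Omega^\top)+o(\omega)\preceq0,$$

where $t(\omega)$ is real and continuous, and $t_i(0)=\sum_{i(e)=i}\lambda_e$.

By Lemma 2.1, the $t_i(0)$ are equal. Rescale so that their common value is $1$ or $0$. The displayed semidefinite form has trace $o(\omega)$, so it is itself $o(\omega)$. Its imaginary part shows that $\Omega$ is symmetric. As $\Omega(r,r')$ depends on $r$ only through $\pi$, we have $\Omega(r,r')=-\langle\pi,M_0\pi'\rangle$ with $M_0$ symmetric.

By (A1), $y_e^k$ can be replaced by $y_e^k-p_{i(e)}^k$ in the definition of $v^k$. Hence $v^k+M_0\pi^k$ is a linear function of $(\xi^k,r^k)$ that vanishes when $\xi^{k+1}=\xi^k$. It is therefore a linear function of $\xi^k-\xi^{k+1}$, which proves (18). Substituting (18) into

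$$\sum_e\lambda_eQ(y_e^k)=\langle p^k,v^k\rangle+\sum_e\lambda_eQ(y_e^k-p_{i(e)}^k)$$

gives (19). If $\lambda=0$, we take $q_k=0$.

*Step 2: removing the restriction $\bar\pi=0$.* Put $b_i^k=\sum_{i(e)=i}\lambda_ey_e^k$, using arbitrary convex weights instead if $\lambda=0$. Then $g_e^k=y_e^k-b_{i(e)}^k$ and $\Delta b_i^k=b_i^k-b_i^{k-1}$ are local quantities. With $i=i(e)$, we have

$$N_{efl}=P_{i,|l|}+V_{el}+V_{f,-l}+D_{efl}, \tag{21}$$

where

$$P_{il}=\sum_kQ(b_i^k-b_i^{k-l}),\quad V_{el}=2\sum_kB(g_e^k,b_i^k-b_i^{k-l}),\quad D_{efl}=\sum_kQ(g_e^k-g_f^{k-l}).$$

Let $\alpha_{il}$, $l\ge1$, and $\nu_{el}$, $l\ne0$, be the total coefficients of $P_{il}$ and $V_{el}$ in $\sum\mu N$. They are nonnegative and summable.

Write $[\kappa;g,g']=\sum_{k,j}\kappa(k-j)B(g^k,g'^j)$. Then

$$P_{il}=[(l-|\cdot|)_+;\Delta b_i,\Delta b_i],\qquad V_{el}=2[\chi_l;g_e,\Delta b_i],$$

where $\chi_l=\mathbf 1_{[0,l)}$ for $l>0$ and $\chi_l=-\mathbf 1_{[l,0)}$ for $l<0$. Put

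$$\theta_i(j)=-\sum_l\alpha_{il}\min(l,|j|),\qquad \gamma_e=\sum_l\nu_{el}\chi_l.$$

Both $\gamma_e(j)$ and $\theta_i(j+1)-\theta_i(j)$ tend to zero as $|j|\to\infty$. For finitely supported $r$, define

$$F(r)=\sum_kq_k+\sum\mu D+\sum_i[\theta_i;\Delta b_i,\Delta b_i]+2\sum_e[\gamma_e;g_e,\Delta b_{i(e)}]. \tag{22}$$

Because $\sum_k\Delta b_i^k=\bar\pi_i$, this equals

$$\sum_kq_k+\sum\mu_{efl}\big(N_{efl}-|l|Q(\bar\pi_{i(e)})\big).$$

Thus $F(r)\le-c_0\|r\|^2$ when $\bar\pi=0$.

Write $F(r)=\sum_{k,j}\langle r^k,F_{k-j}r^j\rangle$ with $F_{-j}=F_j^\top$, and call $(F_j)$ its kernel. The kernels of local quantities decay exponentially, and the increments of $\theta_i$ tend to zero. Therefore

$$F_j=Q_{\theta(j)}+o(1)\qquad(|j|\to\infty), \tag{23}$$

where $Q_t$ acts on the component $\pi$.

Given any finitely supported $r$ and a large $L$, append the values $r^k=(-\bar\pi/L,0)$ for $L<k\le2L$. This produces a test path. By (23),

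$$F(r)+Q_{t^L}(\bar\pi)+o(1)\le-c_0\|r\|^2,\qquad t^L=-\frac2L\sum_k\theta(k)+\frac1{L^2}\sum_{k,j}\theta(k-j),$$

where $k,j$ range over $(L,2L]$. Taking $r$ supported at zero shows that the forms $Q_{t^L}$ are bounded above. Having trace zero, they are bounded, and a subsequence converges to some $Q_t$. Replace $\theta_i$ by $\theta_i+t_i$ in (22). This adds $Q_t(\bar\pi)$ to $F$, preserves (23), and gives

$$F(r)\le-c_0\|r\|^2\quad\text{for all finitely supported }r. \tag{24}$$

By Herglotz's theorem, the $-F_j$ are the Fourier coefficients of a finite positive semidefinite matrix measure. By (23), $\operatorname{tr}F_j\to0$, so this measure has no atoms. Wiener's theorem then gives $L^{-1}\sum_{|j|\le L}\|F_j\|^2\to0$ (see Ref. [11] for both theorems). By (23) and Lemma 2.1, the sequences $\vartheta_i=\theta_i-\theta_1$ are bounded and

$$L^{-1}\sum_{|j|\le L}|\vartheta_i(j)|\to0. \tag{25}$$

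*Step 3: $\lambda\ne0$.* Take $d=\dim Z$, and let $z\in Z^d$ consist of an orthonormal basis. Lemma 2.1 gives $Q(z_i)=0$ for all $i$. Hence there are orthogonal maps $R_i$ with $w(z_i)=R_iu(z_i)$. The map $z'\mapsto(w(z_i')-R_iu(z_i'))_i$ acts between spaces of equal dimension and is not injective, so it misses some vector $(\beta_i)$. The problem with $T_i=\{y\mid w(y)=R_iu(y)+\beta_i\}$ has no solution.

For this problem the exact iteration is affine. Splitting off the generalized eigenspace of the eigenvalue $1$ shows that it has an orbit polynomial in $k$. Among this orbit and its successive finite differences, take the last one that is not an equilibrium. It is a path with constant $\xi^k$ and constant $r^k=r^*\ne0$. Up to an equilibrium, it has the form $y_e^k=k\pi_i+g_e^*$, where $i=i(e)$. Orthogonality of $R_i$ gives $Q(l\pi_i+g_e^*-g_f^*)=0$ for all $l$. In particular,

$$Q(\pi_i)=0,\qquad B(\pi_i,g_e^*)=B(\pi_i,g_f^*).$$

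Now let $r^k=r^*$ for $1\le k\le L$, and $r^k=0$ otherwise. The generated path is

$$y_e^k=\tau_k\pi_i+(\tau_k-\tau_{k-1})g_e^*+o_e^k,\qquad \tau_k=\min(k_+,L),\qquad \sum_k\|o^k\|\le C.$$

For fixed $l$, $N_{efl}$ is bounded in $L$, since only the transients at the two ends contribute. With $\upsilon_k=\tau_k-\tau_{k-l}$, we also have, uniformly in $l$,

$$N_{efl}=2B(\pi_i,g_e^*)\sum_k\upsilon_k(\upsilon_k-\upsilon_{k-1})+O(L)=O(L),$$

because the last sum is $\frac12\sum_k(\upsilon_k-\upsilon_{k-1})^2\le L$. Dominated convergence gives $\sum\mu N=o(L)$. If $\lambda=0$, then $F(r)=\sum\mu N$, since all $Q(\bar\pi_i)$ vanish. This contradicts (24).

*Step 4: truncation.* By (19), $\sum_k\sum_iQ(b_i^k)$ is, on test paths, the sum of a local form. Apply this to the path $y^k-y^{k-l}$. It follows that the kernel of $\sum_iP_{il}$ has $\ell^1$-norm bounded independently of $l$. The same holds for $D_{efl}$.

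Since $\sum_{i(f)=i}\lambda_fg_f=0$, averaging (21) over $f$ gives $P_{i,|l|}+V_{el}+O(\|r\|^2)$. Averaging also over $e$ gives $P_{i,|l|}+O(\|r\|^2)$. Moreover, $-P_{il}=\sum_{j\ne i}P_{jl}+O(\|r\|^2)$. We have thus shown:

($*$) *Each of $P_{il}$, $-P_{il}$ and $V_{el}$ differs from a finite nonnegative combination of the forms $N_{efl'}$ by at most $C\|r\|^2$, with $C$ independent of $l$.*

Let $\varphi(j)=(1-|j|/L)_+$, and let $F^\varphi$ be the form with kernel $\varphi(j)F_j$. By (24),

$$F^\varphi(r)=L^{-1}\sum_jF(r\mathbf 1_{[j,j+L)})\le-c_0\|r\|^2.$$

Rewrite (22) as

$$F=\sum_kq_k+\sum\mu D+\sum_l\alpha_{1l}\sum_iP_{il}+\sum_i[\vartheta_i;\Delta b_i,\Delta b_i]+2\sum_e[\gamma_e;g_e,\Delta b_{i(e)}].$$

The first three terms have summable kernels, so multiplication by $\varphi$ changes them by $o(1)\|r\|^2$ as $L\to\infty$. Each remaining term has a kernel $\kappa*H$, where $H$ decays exponentially and $\kappa$ is bounded and has property (25). Now

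$$\|\varphi(\kappa*H)-(\varphi\kappa)*H\|_1\le\sum_l\|H_l\|\sum_j|\kappa(j)|\,|\varphi(j+l)-\varphi(j)|\to0.$$

Indeed, the inner sum is at most $2|l|\|\kappa\|_\infty$ and tends to zero for fixed $l$. Up to $o(1)\|r\|^2$, we therefore obtain $F^\varphi$ by replacing $\vartheta_i$ and $\gamma_e$ with $\varphi\vartheta_i$ and $\varphi\gamma_e$.

We have the finite expansions

$$\varphi\vartheta_i=\sum_{l\ge1}\tilde\alpha_{il}(l-|\cdot|)_+,\qquad \varphi\gamma_e=\sum_{l\ne0}\tilde\nu_{el}\chi_l.$$

Here $\tilde\alpha_{il}$ is the central second difference of $\varphi\vartheta_i$ at $l$, and $\tilde\nu_{el}=(\varphi\gamma_e)(l-1)-(\varphi\gamma_e)(l)$. Set

$$\alpha_{il}'=\tilde\alpha_{il}-\varphi(l)(\alpha_{il}-\alpha_{1l}),\qquad \nu_{el}'=\tilde\nu_{el}-\varphi(l)\nu_{el}.$$

The second difference of $\vartheta_i$ is $\alpha_{il}-\alpha_{1l}$. Hence $\alpha_{il}'$ vanishes for $l>L$, and otherwise

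$$|\alpha_{il}'|\le\big(|\vartheta_i(l-1)|+|\vartheta_i(l+1)|\big)/L.$$

By (25), $\|\alpha'\|_1\to0$. Next, $\varphi$ decreases away from zero, while $\gamma_e(j)\ge0$ for $j\ge0$ and $\gamma_e(j)\le0$ for $j<0$. This gives $\nu'\ge0$. Telescoping gives $\sum_l\tilde\nu_{el}\le\sum_l\nu_{el}$, so $\|\nu'\|_1\to0$.

Collecting terms by (21), we find

$$F^\varphi=\sum_kq_k+\sum\varphi(l)\mu_{efl}N_{efl}+\sum\alpha_{il}'P_{il}+\sum\nu_{el}'V_{el}+o(1)\|r\|^2.$$

By ($*$), the last two sums equal a finite nonnegative combination of the $N_{efl}$, up to $o(1)\|r\|^2$. For large $L$ this proves (20) for finitely supported $r$. The general case follows by continuity. ■

From now on we write $\mu$ for the finitely supported weights in (20). Since $N_{efl}=N_{fe,-l}$, we may take them supported on $l\ge0$. The matrix $M_0$ has not been shown to be positive. The next lemma gives the positivity we need.

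**LEMMA 2.4** *In the situation of Lemma* 2.3, *consider a path defined for $k\le0$, possibly with $\ell^2$ in place of $\mathbb R^d$. Suppose that $\xi$ and $r$ are square-summable, that $p^k\to z$ as $k\to-\infty$, and that in each block the points $y_e^k$ together with $0$ form a monotone set. Then either $\langle z,M_0z\rangle>0$ or the path is zero.*

*Proof* By Kirszbraun's theorem, there are nonexpansive $R_i$ with $R_i(0)=0$ and $R_{i(e)}(u(y_e^k))=w_e^k$ for $k\le0$. For a family $g=(g_e^k)$, put

$$\mathcal D(g)=\sum_{k>0}\Big(\sum\lambda_e\|g_e^k\|^2+\sum\mu_{efl}\|g_e^k-g_f^{k-l}\|^2\Big).$$

Let $\mathcal D_*$ be its infimum over the families that equal $w$ for $k\le0$ and are square-summable for $k>0$. Finitely supported continuations give the same infimum.

Continue the path with any such finitely supported $w$. The family $R_{i(e)}(u(y_e^k))$ competes in the infimum, so $\mathcal D(u)\ge\mathcal D(R(u))\ge\mathcal D_*$. Sum (19) over all $k$ and use (20). The terms $Q(y_e^k)$ and $Q(y_e^k-y_f^{k-l})$ with $k\le0$ are nonnegative. Hence

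$$\tfrac12\langle z,M_0z\rangle\ge\tfrac14\big(\mathcal D(u)-\mathcal D(w)\big)+c\|r\|^2\ge\tfrac14\big(\mathcal D_*-\mathcal D(w)\big)+c\|r\|^2.$$

Suppose that $\langle z,M_0z\rangle\le0$, and choose continuations with $\mathcal D(w)\to\mathcal D_*$. Then $\|r\|\to0$. Thus the given path is the equilibrium of $z$, and $w_e^k\to w(z_{i(e)})$ for each $k>0$. Since $\mathcal D(w)$ remains bounded and every block has total weight one, $z=0$. ■

*Proof of Theorem 2.1* Clearly (a) implies (b). Lemmas 2.2 and 2.3 show that (b) implies (c), because $\sum_kq_k=\sum\lambda_eN_e$ on test paths. If (d) holds and the problem is solvable, convergence of (1) gives $z^k\to z\in T_Z^{-1}(0)$ and $\eta_k\to0$. Then (13) gives (a). It remains to derive (d) from (c), under which Lemmas 2.3 and 2.4 apply.

*The metric.* Apply Lemma 2.4 to equilibria. It shows that $\langle z,M_0z\rangle>0$ whenever $z\ne0$ and all $Q(z_i)=0$. The vectors

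$$\big(Q(z_1),\dots,Q(z_m),\langle z,M_0z\rangle\big),\qquad z\in Z^d,\ \|z\|=1,\ d\ge1,$$

form a compact convex set, being a linear image of the positive semidefinite matrices of trace one. This set misses $\{0\}\times(-\infty,0]$. Strict separation gives $\kappa\ge0$ and $t$ with $\kappa M_0+Q_t\succ0$, and Lemma 2.1 forces $\kappa>0$. Adding a constant to all $t_i$ does not change $Q_t$. We can therefore choose $\tau_i\ge0$ such that

$$M:=M_0+2Q_\tau\succ0.$$

*The proximal sequence.* We realize this change of $M_0$ by delaying block $i$ by $\tau_i$ iterations on average. Choose finitely supported convex weights $(\kappa_{ij})_{j\ge0}$ with $\sum_jj\kappa_{ij}=\tau_i$. Define

$$\tilde b_i^k=\sum_j\kappa_{ij}b_i^{k-j},\qquad \tilde b^k=\hat z^k+J\hat v^k.$$

Then

$$\tilde b_i^k-b_i^k+\tau_i\pi_i^k=\sum_j\kappa_{ij}\Big((b_i^{k-j}-p_i^{k-j})-(b_i^k-p_i^k)+\sum_{0\le l<j}(\pi_i^k-\pi_i^{k-l})\Big).$$

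The right side is the one-step difference of a local quantity. Hence (18) gives $\hat v^k=-M\pi^k+\tilde\psi^{k-1}-\tilde\psi^k$ with $\tilde\psi$ local. Set

$$z^{k+1}=p^k+M^{-1}\tilde\psi^k,\qquad \varepsilon_k^0=\sum_{e,j}\lambda_e\kappa_{i(e)j}Q(y_e^{k-j}-\tilde b_{i(e)}^k).$$

By (3), every $\sigma$-run satisfies (11) with $\varepsilon_k=\varepsilon_k^0+\sigma\sum_{e,j}\lambda_e\kappa_{i(e)j}\rho_{k-j}^2$.

Consider the local form

$$\Theta_k=\|\hat z^k-z^{k+1}\|_M^2+2\varepsilon_k^0-\|\hat z^k-z^k\|_M^2.$$

Every path satisfies

$$2\sum_{e,j}\lambda_e\kappa_{i(e)j}Q(y_e^{k-j})=2\langle\hat z^k,\hat v^k\rangle+2\varepsilon_k^0=\|z^k\|_M^2-\|z^{k+1}\|_M^2+\Theta_k. \tag{26}$$

Thus $\sum_k\Theta_k=2\sum_kq_k$ on test paths, and by density for all square-summable $r$. By (20), for some $c_1>0$ the local form

$$\Theta_k'=\Theta_k+2\sum\mu_{efl}Q(y_e^k-y_f^{k-l})+2c_1\rho_k^2$$

has $\sum_k\Theta_k'\le0$ for all such $r$. Fix $\ell$ larger than the memories of all local quantities introduced here.

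*The residual has no sudden bursts.* We claim that for every $\delta>0$ there is $L$ such that all $(1/L)$-runs satisfy

$$\rho_L^2\le\delta\sum_{k=0}^L\rho_k^2. \tag{27}$$

Otherwise take a counterexample for each $L$. Reindex it on $[-L,0]$, scale it so that $\sum_{k=-L}^0\rho_k^2=1$, and subtract an equilibrium so that $p^0=0$. By (16), each fixed iterate remains bounded as $L\to\infty$. Along a subsequence, all inner products of the $\mathbb R^d$-valued coordinates converge. Their limits define a path on $k\le0$ with coordinates in $\ell^2$. It satisfies (16), and

$$\sum_{k\le0}\rho_k^2\le1,\qquad \rho_0^2\ge\delta,\qquad Q(y_e^k-y_f^j)\ge0.$$

Apply (26) to the difference between this path and its delay by $l$, and sum over $k\le K$. The left sides are nonnegative, and $z^k-z^{k-l}\to0$ as $k\to-\infty$. Therefore

$$\|z^{K+1}-z^{K+1-l}\|_M^2\le C\sum_{k\le K}\rho_k^2\qquad\text{for all }l\ge1.$$

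So the path converges to an equilibrium as $k\to-\infty$. After subtracting it, Lemma 2.4 applies with $z=0$. The path is then zero, contradicting $\rho_0>0$. This proves (27).

*The error criterion.* Take a $\sigma$-run with $\sigma$ small, and let $\ell\le j\le K$. Put $\Sigma=\sum_{k=j}^K\rho_{k-\ell}^2$. Compare the run with the path generated by $r\mathbf 1_{[j,K]}$. By (14) and (16), for some $\beta<1$ the local quantities of the latter path:

- vanish for $k<j$;
- differ from those of the run by at most $C\beta^{k-j}\rho_{j-\ell}$ for $j\le k\le K$;
- are at most $C\beta^{k-K}(\rho_{K-\ell}+\rho_{j-\ell})$ for $k>K$.

Since $\sum_k\Theta_k'\le0$ for that path, the run satisfies

$$\sum_{k=j}^K\Theta_k'\le C\big(\rho_{j-\ell}^2+\rho_{K-\ell}^2+\rho_{j-\ell}\sqrt\Sigma\big).$$

Put $\bar\Theta_k=\Theta_k+2(\varepsilon_k-\varepsilon_k^0)$. By (3) and (16),

$$\bar\Theta_k+2c_1\rho_k^2\le\Theta_k'+C\sigma\rho_{k-\ell}^2,\qquad \Sigma\le\sum_{k=j}^K\rho_k^2+C\rho_{j-\ell}^2.$$

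If $\sigma\le1/L$, then (27) and (16) give $\rho_{K-\ell}^2\le\delta\Sigma+C_\delta\rho_{j-\ell}^2$. Choose first $\delta$ and then $\sigma$ small enough. Young's inequality yields

$$\sum_{k=j}^K\big(\bar\Theta_k+c_1\rho_{k-\ell}^2\big)\le C\rho_{j-\ell}^2.$$

Let $\eta_j'$ be the supremum of the left side over $K\ge j-1$, with the empty sum equal to zero. Then $0\le\eta_k'\le C\rho_{k-\ell}^2$ and

$$\bar\Theta_k+c_1\rho_{k-\ell}^2+\eta_{k+1}'\le\eta_k'.$$

Set $\eta_k=\eta_k'+c_2\rho_{k-\ell}^2$. For small $c_2>0$, (16) gives

$$\bar\Theta_k+\eta_{k+1}-\eta_k\le-\tfrac12c_1\rho_{k-\ell}^2.$$

Since $\|\hat z^k-z^k\|_M^2+\eta_k\le C\rho_{k-\ell}^2$, this is (12) for some $\bar\sigma<1$. Finally, $(s^k,y^k)-(s_{z^k},Ez^k)$ is a local quantity, so (13) holds. ■

The theorem turns a qualitative hypothesis into quantitative conclusions. In particular, the linear convergence proved for one family in Ref. [19] holds for every error-tolerant method.

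**COROLLARY 2.1** *Suppose that the statements of Theorem* 2.1 *hold and that $\sigma$ is small. Then every $\sigma$-run and every solution $z^*$ satisfy*

$$\sum_{k\ge0}\rho_k^2\le C\|s^0-s_{z^*}\|^2.$$

*If, in addition, there is $\kappa$ such that $\operatorname{dist}(z,T_Z^{-1}(0))\le\kappa\|v\|$ for all $v\in T_Z(z)$ of sufficiently small norm, then the run converges R-linearly.*

*Proof* Let $\Delta_k=\|\hat z^k-z^k\|_M^2+\eta_k$. From (11), (12) and $\langle\hat v^k,\hat z^k-z^*\rangle\ge-\varepsilon_k$,

$$\|z^{k+1}-z^*\|_M^2+\eta_{k+1}\le\|z^k-z^*\|_M^2+\eta_k-(1-\bar\sigma)\Delta_k.$$

The estimate preceding (16), applied to the run and the equilibrium of $z^*$, bounds $\rho_0$ and $\|z^\ell-z^*\|$ by $C\|s^0-s_{z^*}\|$. Summation and (13) give the first assertion.

Choose $v'\in T_Z(z')$ with $z'+v'=\hat z^k+\hat v^k$. Then $\|z'-\hat z^k\|^2=\|v'-\hat v^k\|^2\le\varepsilon_k$. For large $k$, the error bound and (12) show that $\operatorname{dist}_M(z^k,T_Z^{-1}(0))^2+\eta_k$ is at most a problem-dependent multiple of $\Delta_k$. Hence it decreases geometrically. The steps $z^{k+1}-z^k$ then tend to zero R-linearly, and (13) completes the proof. ■

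*Remark 2.1* Fix a bound on the lags $|l|$. By Parseval's identity, and after clearing denominators, (10) says that a matrix trigonometric polynomial depending affinely on the weights is positive semidefinite. By the matrix Fejér–Riesz theorem, this is a finite semidefinite feasibility problem. Increasing the bound therefore finds a convergence proof for every error-tolerant method satisfying (A1)–(A3). Our argument gives no a priori estimate of the lag required.

## 3 SOME SPECIAL CASES

In this section $n=m$, $i(e)=e$ and $\Gamma_e=I$. With one call per block, the last condition is obtained by the substitution $(x,a)\mapsto(\Gamma_e^{-1/2}x,\Gamma_e^{1/2}a)$, which preserves $Q$. The assumptions refer to the new variables.

### 3.1 Methods That Converge with Exact Computations

In terms of the reflected resolvents $R_i=2(I+T_i)^{-1}-I$, the exact method reads

$$u^k=C_1s^k+D_1w^k,\qquad w_i^k=R_i(u_i^k),\qquad s^{k+1}=A_0s^k+B_0w^k,$$

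with $D_1$ strictly block lower triangular. For $\delta\in(0,1)$, its *damped version* stores $u^{k-1}$ and replaces the first equation by

$$u^k=(1-\delta)(C_1s^k+D_1w^k)+\delta u^{k-1}.$$

This is again an instance of Algorithm 2.1, and it inherits (A3).

**THEOREM 3.1** *Consider a method with one call per block, normalized as above and satisfying* (A1)–(A3). *Suppose that its exact runs converge for all solvable problems in all dimensions. Then, for every $\delta\in(0,1)$, its damped version has properties* (a)–(d) *of Theorem* 2.1.

*Proof* Let $G(\omega)=C_1(\zeta I-A_0)^{-1}B_0+D_1$, where $\zeta=\exp(\mathrm i\omega)$. For $t\in\mathbb R^m$, put

$$H_\omega(t)=G(\omega)^*tG(\omega)-t.$$

Call $t(\omega)$ a *multiplier* if $t_i(\omega)=\lambda_i+\sum_{l\ge1}\mu_{il}|1-\zeta^l|^2$ with summable nonnegative weights. Here $\|r^k\|=\|w^k-w^{k-1}\|$, so (17) is equivalent to

$$H_\omega(t(\omega))\preceq-4c_0|1-\zeta|^2I\quad\text{for all }\omega. \tag{28}$$

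Damping multiplies $G$ by $(1-\delta)/(1-\delta\zeta^{-1})$. It therefore replaces $H_\omega(t)$ by

$$H_\omega^\delta(t)=\kappa H_\omega(t)-(1-\kappa)t,\qquad \kappa^{-1}=1+\frac{\delta|1-\zeta|^2}{(1-\delta)^2}. \tag{29}$$

By Lemma 2.3, it suffices to find a multiplier satisfying (28) for $H^\delta$ with $c_0>0$.

Lemma 2.2 with $\sigma=0$ gives a nonzero multiplier $t$ with $H_\omega(t(\omega))\preceq0$. By Lemma 2.1, $t(\omega)/\max_it_i(\omega)\to\mathbf 1$ as $\omega\to0$. In particular, no $t_i$ vanishes identically. Hence, for some $L$, all zeros of the $t_i$ belong to $\mathcal R=\{\omega\mid\zeta^L=1\}$. By (29), $H_\omega^\delta(t(\omega))$ is negative semidefinite everywhere and negative definite outside $\mathcal R$. We construct a second multiplier that works near $\mathcal R$.

First consider $\omega=0$. Expand

$$H_\omega=H_0+\omega H'+\omega^2H''+O(|\omega|^3),$$

where $H_0,H''$ have real values and $H'$ has purely imaginary values. Let $\tilde t=t/t_1$. The semidefinite matrix $H_\omega(\tilde t(\omega))$ has trace $O(\omega^2)$, and so is $O(\omega^2)$. Its imaginary part gives $H'(\mathbf 1)=0$. Its real part and Lemma 2.1 give $\tilde t(\omega)-\mathbf 1=O(\omega^2)$. A limit point $\theta$ of $(\tilde t(\omega)-\mathbf 1)/\omega^2$ therefore satisfies

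$$H_0(\theta)+H''(\mathbf 1)\preceq0. \tag{30}$$

Next consider nonzero $L$-periodic paths with mean zero, and take the sums (9) over one period. We claim that $\sum_iN_i$ and the $N_{iil}$, $1\le l<L$, cannot all be nonnegative. Indeed, the vectors $(Q(z_i))_i$, $z\in Z^d$, $d\ge1$, form a convex cone. By Lemma 2.1 and separation, it is the entire hyperplane of vectors with zero sum. If the claim failed, the direct sum of the $L$ shifts of the path and a suitable equilibrium would have $Q(y_i^k)\ge0$ and $Q(y_i^k-y_i^j)\ge0$ for all indices. Extending these monotone sets, together with $0$, to maximal ones would give a nonconstant periodic exact run for a solvable problem.

Normalize these paths by $\sum_{k=1}^L\|w^k\|^2=1$, and strictly separate the resulting compact convex set of values from the nonnegative orthant. We obtain a multiplier

$$t_i'(\omega)=\alpha+\sum_{1\le l<L}\mu_{il}'|1-\zeta^l|^2$$

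with $H_\omega(t'(\omega))\prec0$ on $\mathcal R\setminus\{0\}$. By strictness, we may take $\alpha>0$. If $L=1$, simply take $t'=\mathbf 1$.

Adding $\beta_i|1-\zeta^L|^2$ to $t_i'$ does not change it on $\mathcal R$. With suitable $\beta_i\ge0$ and a large $\beta$, we can thus arrange that

$$t'(\omega)=\alpha\mathbf 1+\omega^2(\alpha\theta+\beta\mathbf 1)+O(\omega^4).$$

By (30), $H_\omega(t'(\omega))\preceq C|\omega|^3I$ near zero. Then (29) gives $H_\omega^\delta(t'(\omega))\preceq-c|1-\zeta|^2I$ in an open neighbourhood of $\mathcal R$. On its compact complement, $H_\omega^\delta(t(\omega))\preceq-cI$. Hence $t+\tau t'$ is the required multiplier for small $\tau>0$. ■

### 3.2 A Convergent Method That Is Fejér Monotone in No Fixed Norm

For $0\in T_1(x)+T_2(x)$, insert an extrapolation between the two reflections of the Douglas–Rachford method:

$$w^k=R_1(u^k),\qquad u^{k+1}=\tfrac12u^k+\tfrac12R_2\big(\tfrac32w^k-\tfrac12w^{k-1}\big).$$

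The state is $(u^k,w^{k-1})$, and (A3) is immediate. Put $\varsigma=|1-\zeta|^2$. A direct calculation gives

$$H_\omega(t)=\operatorname{diag}\Big(t_2\big(1+\tfrac34\varsigma\big)-t_1,\ \frac{t_1}{1+2\varsigma}-t_2\Big).$$

The multiplier $t=(1+\varsigma,1)$ gives $H_\omega(t)\preceq-(\varsigma/9)I$. By Theorem 2.1, the method converges on every solvable problem and is an instance of HIPPM.

No constant multiplier works, since $\varsigma=0$ forces $t_1=t_2$. Moreover, there is no norm on the state space in which the method is Fejér monotone for all problems. To see this, alternate between the two problems $R_1=R_2=I$ and $R_1=R_2=-I$, both of which have the fixed state zero. The result is the recurrence $u^{k+1}=\frac54u^k+\frac14u^{k-1}$, which has unbounded solutions. Thus the comparisons between different iterations in (10) are indispensable, and Theorem 2.1 covers methods that are not averaged in any fixed metric on their state space.

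### 3.3 Exact Convergence Does Not Imply Error Tolerance

Let $m=1$ and $Z=\{(x,0)\}$. Consider the inertial proximal method at the endpoint of the range in Ref. [2]:

$$x^{k+1}=(I+T)^{-1}\big(x^k+\tfrac13\Delta^k\big),\qquad \Delta^k=x^k-x^{k-1}.$$

For a zero $x^*$, monotonicity shows that the positive definite form

$$\mathcal E_k=2\|x^k-x^*\|^2+2\langle x^k-x^*,\Delta^k\rangle+\|\Delta^k\|^2$$

satisfies $\mathcal E_{k+1}\le\mathcal E_k-\|\Delta^{k+1}-\Delta^k\|^2$. The iterates are therefore bounded and their second differences tend to zero, which forces $\Delta^k\to0$. Every accumulation point is then a zero. Taking it as $x^*$ gives $\mathcal E_k\to0$. So all exact runs for solvable problems converge, and (A3) holds.

On the other hand, a path with frequency $\omega$ has $a=-(1-\zeta^{-1})(1-\frac13\zeta^{-1})x$, and

$$Q(x,a)=-\tfrac23(1-\cos\omega)^2\|x\|^2=O(\omega^4)\|x\|^2.$$

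Thus (28) fails for every multiplier and every $c_0>0$. By Theorem 2.1, this method has a periodic $\sigma$-run with nonzero residual for every $\sigma>0$, and it has no representation as in (d). The damping in Theorem 3.1 therefore cannot be dropped.
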